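\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof for Differentially Private Sparse Regression with Heavy-tailed Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Private Sparse Regression}
\institute{}
\maketitle

\begin{abstract}
Tian, Ding, Tao, Xiang and Wang proposed DP-IHT-H, an $(\varepsilon,\delta)$-differentially private algorithm for sparse linear regression when the noise has only a finite $(1+\zeta)$-th moment, $\zeta\in(0,1]$. We give a short proof of their error bound. It consists of a pigeonhole argument for private hard thresholding and one application of the scalar Bernstein inequality. It needs no restricted strong convexity, no uniform concentration and no descent lemma. For $n$ samples, dimension $d$ and sparsity $s^*$, it gives the error
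\[
\tilde O\Bigl(\Bigl(\frac{s^*\log d}{n}\Bigr)^{\frac{\zeta}{1+\zeta}}+\Bigl(\frac{s^*\log^2 d}{n\varepsilon}\Bigr)^{\frac{\zeta}{1+\zeta}}\Bigr),
\]
which implies their bound and improves its dependence on $s^*$. When the noise is independent of the covariates, changing one estimate gives a rate whose exponents do not depend on $\zeta$.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dmns} limits how much one record can affect the output of an analysis. In sparse regression it is commonly enforced through iterative hard thresholding (IHT), with the largest coordinates chosen by a noisy procedure called Peeling~\cite{dsz,cwz}.

Heavy-tailed responses make this harder, because one record can dominate a least-squares gradient. The DP-IHT-H algorithm of Tian et al.~\cite{tian} uses the Huber loss instead. Write $\alpha=\zeta/(1+\zeta)\le 1/2$. In the setting $d\gg n$, their main result~\cite[Theorem~2]{tian} is the high-probability bound
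\begin{equation}\label{eq:target}
\|\beta^T-\beta^*\|_2=O\Bigl(\sqrt{s^*}\Bigl(\frac{\log d}{n}\Bigr)^{\alpha}+\sqrt{s^*}\Bigl(\frac{\sqrt{s^*}\log^2 d\,\log(1/\delta)}{n\varepsilon}\Bigr)^{\alpha}\Bigr).
\end{equation}
Their argument follows the value of the empirical loss. It uses restricted strong convexity, restricted smoothness, a gradient bound, two lemmas on Peeling, and a descent lemma several pages long. This raises the question of how much of that structure the bound requires.

\medskip\noindent{\bf Our Contributions.}
We follow the distance to $\beta^*$ and never evaluate the loss. Each gradient step lands at a point $\beta^*+h+f$, where $h$ is small in $\ell_2$ and $f$ is small in $\ell_\infty$. Peeling almost preserves the first error and pays a factor $O(\sqrt{s^*})$ on the second.
\begin{enumerate}
\item We prove the claim about Peeling by comparing every discarded coordinate with a single retained one (Lemma~\ref{lem:peel}). We prove the claim about the gradient step by viewing the Huber gradient as a truncated estimate of the population least-squares gradient (Lemma~\ref{lem:grad}). A geometric sum then gives~\eqref{eq:target}, with a better dependence on $s^*$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Appendices~\ref{app:lemmas} and~\ref{app:main} contain the entire argument.
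\item As a by-product, for noise independent of the covariates, a constant Huber parameter gives error $\tilde O(\sqrt{s^*/n}+s^*/(n\varepsilon))$ when $\varepsilon\le1$ (Theorem~\ref{thm:ind}).
\end{enumerate}
Some details of the statement in~\cite{tian} need correction. Section~\ref{sec:huber} lists the changes and the reasons for them.

\section{Related Work}

The descent argument in~\cite{tian} comes from Cai, Wang and Zhang~\cite{cwz}, who adapted the analysis of Jain, Tewari and Kar~\cite{jtk} to Peeling. Its curvature estimate comes from Sun, Zhou and Fan~\cite{szf}. Hu et al.~\cite{hu} had combined Peeling with fresh batches under stronger moment assumptions. More recently, Chang et al.~\cite{chang} analyzed private Huber IHT for noise with finite conditional variance, an assumption that excludes the infinite-variance case treated here.

Two other analyses of private IHT are close to ours. Chakraborty, Roy and Basu~\cite{fliphat} deduce that Peeling is an almost-contraction from a Peeling lemma of~\cite{cwz}. Cai, Wang and Zhang~\cite{score} study the recursion directly around $\beta^*$, under restricted Hessian bounds. Our proof needs neither that lemma nor any bound on an empirical Hessian.

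Our outline comes from non-private work. Liu, Li and Caramanis~\cite{llc} compare a robust gradient on a fresh batch with the population gradient in $\ell_\infty$. Zhou et al.~\cite{zhou} develop this approach under $(1+\zeta)$-th moments, using median-of-means. The fact that exact hard thresholding is nearly non-expansive when it keeps many more than $s^*$ coordinates is due to Li et al.~\cite{li} and Shen and Li~\cite{shenli}. Lemma~\ref{lem:peel} is a noisy version of that fact. By giving up the sharp constant, it handles thresholding, sampling error and privacy noise in one comparison.

The truncation inequalities in Lemma~\ref{lem:grad} are standard in adaptive Huber regression~\cite{szf}, and growing batches are a familiar device in optimization~\cite{fs}. Section~\ref{sec:ind} uses the known fact that independent noise does not bias the slope in Huber regression; see~\cite{wzzz}.

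\section{Preliminaries}

\begin{definition}[Differential Privacy~\cite{dmns}]
An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record. It is $\varepsilon$-DP if this holds with $\delta=0$.
\end{definition}

\begin{definition}[Laplace Noise]
The law $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. Thus $\Pr[|\mathrm{Lap}(b)|>bu]=e^{-u}$ for $u\ge0$.
\end{definition}

We observe $n\ge3$ independent copies of $(x,y)\in\R^d\times\R$, where $d\ge2$ and $y=x^\top\beta^*+\xi$. The vector $\beta^*$ has at most $s^*\ge1$ nonzero entries.

\begin{assumption}\label{as:x}
The covariate $x$ has mean zero and is sub-Gaussian: $\E e^{\theta^\top x}\le e^{\sigma^2\|\theta\|_2^2/2}$ for all $\theta\in\R^d$. The eigenvalues of $\Sigma=\E[xx^\top]$ lie in $[c_l,c_u]$, where $c_l>0$. Also $\|\beta^*\|_2\le L$.
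\end{assumption}

\begin{assumption}\label{as:noise}
We have $\E[\xi\mid x]=0$ and $\E[|\xi|^{1+\zeta}\mid x]\le v_\zeta$ for some $\zeta\in(0,1]$.
\end{assumption}

These are the assumptions of~\cite{tian}, with the conditioning made explicit. It is implicit in the proof of their Lemma~3, which takes the covariates outside expectations over the noise. Some such condition is necessary, since otherwise $\xi$ could be a coordinate of $x$ and $\beta^*$ would not be identifiable. Independent noise is a special case.

As in~\cite{tian}, we treat $\sigma,c_l,c_u,L,v_\zeta$ as constants, and the symbols $C$, $O(\cdot)$ and $\lesssim$ may depend on them. We write $v_S$ for the vector $v$ with its entries outside $S$ set to zero, and $\Pi_L$ for the projection onto $\{\beta:\|\beta\|_2\le L\}$.

Besides the usual tail and moment bounds for a sub-Gaussian variable, the accuracy proofs use only \emph{Bernstein's inequality}~\cite[Theorem~2.10]{blm}. It states that if $Z_1,\dots,Z_m$ are i.i.d.\ and $\E|Z_1|^q\le\frac{q!}{2}Vc^{q-2}$ for all integers $q\ge2$, then for every $u>0$,
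\begin{equation}\label{eq:bern}
\Pr\Bigl[\Bigl|\frac1m\sum_{i=1}^m Z_i-\E Z_1\Bigr|>\sqrt{\frac{2Vu}{m}}+\frac{cu}{m}\Bigr]\le2e^{-u}.
\end{equation}

\section{Private Hard Thresholding with the Huber Loss}\label{sec:huber}

Let $\psi(r)=\max\{-\tau,\min\{r,\tau\}\}$ be the derivative of the Huber loss with parameter $\tau$. Algorithm~\ref{alg:main} takes a gradient step on a fresh batch, applies Peeling, and projects.

\begin{algorithm}[tb]
\caption{DP-IHT-H~\cite{tian}}\label{alg:main}
\textbf{Input}: data $\{(x_i,y_i)\}_{i=1}^n$, parameters $\eta,s,\tau,K,T,\varepsilon,\delta$, batch sizes $m_0,\dots,m_{T-1}$.
\begin{algorithmic}[1]
\STATE Clip each entry of each $x_i$ to $[-K,K]$, obtaining $\tilde x_i$.
\STATE Fix disjoint sets $D_0,\dots,D_{T-1}\subseteq[n]$ with $|D_t|=m_t$, and put $\beta^0=0$.
\FOR{$t=0$ to $T-1$}
\STATE $\beta^{t+0.5}=\beta^t+\frac{\eta}{m_t}\sum_{i\in D_t}\psi(y_i-\tilde x_i^\top\beta^t)\,\tilde x_i$
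\STATE $\beta^{t+1}=\Pi_L\bigl(\mathrm{Peeling}(\beta^{t+0.5},s,b_t)\bigr)$, with $b_t$ as in~\eqref{eq:b}
\ENDFOR
\STATE \textbf{return} $\beta^T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tb]
\caption{$\mathrm{Peeling}(v,s,b)$~\cite{dsz,cwz}}\label{alg:peel}
\begin{algorithmic}[1]
\STATE Put $S=\emptyset$.
\FOR{$s$ rounds}
\STATE Draw fresh independent $w_1,\dots,w_d\sim\mathrm{Lap}(b)$.
\STATE Add to $S$ an index $j\notin S$ that maximizes $|v_j|+w_j$.
\ENDFOR
\STATE Draw independent $\tilde w_1,\dots,\tilde w_d\sim\mathrm{Lap}(b)$ and \textbf{return} $(v+\tilde w)_S$.
\end{algorithmic}
\end{algorithm}

We have corrected the sign of the update printed in~\cite{tian}, so that it descends. We use the noise scale
\begin{equation}\label{eq:b}
b_t=\frac{5\lambda_t\sqrt{s(\varepsilon+\log(1/\delta))}}{\varepsilon},\qquad\lambda_t=\frac{2\eta\tau K}{m_t}.
\end{equation}
For $\varepsilon\lesssim\log(1/\delta)$ this is their scale up to a constant, and the additional $\varepsilon$ ensures privacy beyond that range. Our accuracy proofs use only an upper bound on $b_t$, so they also apply to the smaller scale in~\cite{tian}.

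\begin{theorem}\label{thm:dp}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP for all $\varepsilon>0$ and $\delta\in(0,1)$.
\end{theorem}

From now on we fix
\[
\kappa=\Bigl\lceil\frac{2c_u}{c_l}\Bigr\rceil,\quad \eta=\frac1{c_u},\quad s=\min\{(1+\kappa^2)s^*,d\},\quad K=\sigma\sqrt{2\log(2nd^2)}.
\]
One proof covers two batch schedules, each with an effective sample size $N$:
\begin{itemize}
\item \emph{equal batches}, as in~\cite{tian}: $m_t=\lfloor n/T\rfloor$ and $N=n/(2T)$;
\item \emph{growing batches}: $m_t=\lfloor n/(2(T-t)^2)\rfloor$ and $N=n/4$.
\end{itemize}
Both use at most $n$ records. We assume that the batches are nonempty, which for $T=O(\log n)$ holds once $n$ exceeds a constant. Both schedules then satisfy $m_t\ge N/(T-t)^2$. Put
\[
\Lambda=1+\frac{K\sqrt{\varepsilon+\log(1/\delta)}}{\varepsilon},\qquad A=\frac{s^*\Lambda\log d}{N}.
\]

\begin{theorem}\label{thm:main}
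Let Assumptions~\ref{as:x} and~\ref{as:noise} hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. Take $T=\lceil\kappa^2\log n\rceil$ and $\tau=A^{-1/(1+\zeta)}$. Under either schedule, with probability at least $1-6/d$,
\[
\|\beta^T-\beta^*\|_2\le CA^{\zeta/(1+\zeta)}.
\]
\end{theorem}

The theorem imposes no relation between $n$, $d$ and $s^*$. We now specialize to $\log n=O(\log d)$, which includes the setting $d\gg n$ of~\cite{tian}.

\begin{corollary}\label{cor:main}
Suppose also that $\log n=O(\log d)$ and $\delta\le1/2$. With probability at least $1-6/d$,
\begin{equation}\label{eq:ours}
\|\beta^T-\beta^*\|_2\lesssim\Bigl(\frac{s^*\log d}{n}\Bigr)^{\alpha}+\Bigl(\frac{s^*\log^2d\,\log(1/\delta)}{n\varepsilon}\Bigr)^{\alpha},
\end{equation}
and hence~\eqref{eq:target} holds, in each of the following cases:
\begin{itemize}
\item[(a)] equal batches, with $\varepsilon\le1$ and $\delta\le1/n$;
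\item[(b)] growing batches, with any $\varepsilon>0$.
\end{itemize}
For equal batches and any $\varepsilon>0$, the same bounds hold up to a factor $\sqrt{\log n}$.
\end{corollary}

\noindent\textbf{Remark.}
The choices $s=O(s^*)$, $\eta=O(1)$, $K=O(\log d)$ and $T=O(\log n)$ agree with~\cite[Theorem~2]{tian}, and its lower bound on $n$ is not needed. That statement gives $\tau$ the exponent $\zeta/(1+\zeta)$ and no dependence on $\varepsilon$, whereas its proof uses the exponent $1/(1+\zeta)$ and includes $\varepsilon$. We follow its proof on both points.

The last sentence of the corollary gives the $\tilde O$ bound announced in the abstract of~\cite{tian}. With equal batches, its logarithm cannot be dropped for every $\varepsilon$. To see this, take $\zeta=s^*=1$, $d=n$, $\beta^*=0$, $\tau\ge1$ and independent standard Gaussian $x$ and $\xi$, and let $\varepsilon\to\infty$. With high probability nothing is clipped, so consider the unclipped run. Given $\beta^{T-1}$ and the last residuals, the coordinates of $\beta^{T-0.5}$ outside the support of $\beta^{T-1}$ are independent centered Gaussians. Their variance is $\Omega(T/n)$ with high probability. Thresholding keeps the largest coordinate, so the error is $\Omega(\sqrt{T\log d/n})$. This exceeds~\eqref{eq:target} by a factor $\sqrt T$, which is why case~(b) changes the schedule.

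\section{Private Hard Thresholding with Independent Noise}\label{sec:ind}

Tian et al.\ also state the rate $\tilde O((s^*)^{3/2}\log d/(n\varepsilon))$ for a second algorithm, based on the absolute loss, under conditions on the noise density~\cite[Theorem~5]{tian}. That rate lacks a sampling term and cannot hold as printed. For standard Gaussian $x$ and $\xi$, the parameters $0$ and $(n^{-1/2},0,\dots,0)$ give data laws with Kullback--Leibler divergence $1/2$. Hence no estimator has error $o(n^{-1/2})$ with high probability at both.

We do not analyze that algorithm. Algorithm~\ref{alg:main} itself attains a rate free of $\zeta$, with the sampling term included and with no density assumption.

\begin{theorem}\label{thm:ind}
Let Assumptions~\ref{as:x} and~\ref{as:noise} hold, with $\xi$ independent of $x$, and let $\tau$ be a sufficiently large constant. Under either schedule, with probability at least $1-6/d$,
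\[
\|\beta^T-\beta^*\|_2\le Le^{-T/\kappa^2}+C\Bigl(\sqrt{\frac{s^*\log d}{N}}+A\Bigr).
\]
\end{theorem}

For independent noise, this also removes the condition $\delta\le1/n$ from Corollary~\ref{cor:main}(a).

\begin{corollary}\label{cor:ind}
In Theorem~\ref{thm:ind}, let $\log n=O(\log d)$, $\varepsilon\le1$ and $\delta\le1/2$. With equal batches and a suitable $T=O(\log n)$, the bounds~\eqref{eq:ours} and~\eqref{eq:target} hold with probability at least $1-6/d$.
\end{corollary}

\section{Conclusion}

DP-IHT-H converges because the population least-squares step is a contraction and Peeling nearly preserves it. The Huber loss enters only through a truncation bias of order $\tau^{-\zeta}$ and a bound on the fluctuations of the gradient. Measuring the bias in $\ell_2$ and the fluctuations in $\ell_\infty$ keeps the proof short and improves the dependence on the sparsity.

\appendix

\section{Proof of Theorem~\ref{thm:dp}}

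This is the standard privacy argument for Peeling~\cite{dsz}, and the accuracy proofs do not depend on it. We use the following composition theorem~\cite{bs}: an adaptive composition of $k$ algorithms, each $\varepsilon_0$-DP, is $\bigl(k\varepsilon_0^2/2+\varepsilon_0\sqrt{2k\log(1/\delta)},\,\delta\bigr)$-DP.

\begin{proof}
A record belongs to at most one batch $D_t$. Earlier iterations do not read it, and later ones are post-processing. It therefore suffices to consider iteration $t$ with $\beta^t$ fixed. Replacing the record moves each entry of $\beta^{t+0.5}$ by at most $\lambda_t$.

In a selection round, fix all the noise except $w_j$. Index $j$ wins when $w_j$ exceeds a threshold, and the replacement moves this threshold by at most $2\lambda_t$. Such a shift changes the Laplace density by a factor of at most $e^{\varepsilon_0}$, where $\varepsilon_0=2\lambda_t/b_t$. So each of the $s$ selections is $\varepsilon_0$-DP. By the same density bound, so is each of the $s$ released values. Composition with $k=2s$ finishes the proof, since
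\[
s\varepsilon_0^2+2\varepsilon_0\sqrt{s\log(1/\delta)}\le\tfrac4{25}\varepsilon+\tfrac45\varepsilon<\varepsilon .
\]
\qed
\end{proof}

\section{Lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

The first lemma is deterministic.

\begin{lemma}\label{lem:peel}
Run Peeling on $v=\beta^*+h+f$. If every Laplace variable drawn has absolute value at most $W$, then the output $\hat v$ satisfies
\[
\|\hat v-\beta^*\|_2\le\Bigl(1+\frac1\kappa\Bigr)\|h\|_2+3\sqrt s\,\bigl(\|f\|_\infty+W\bigr).
\]
\end{lemma}

\begin{proof}
Put $p=\beta^*+h$, $a=\|f\|_\infty+W$ and $S^*=\operatorname{supp}(\beta^*)$. Coordinate by coordinate,
\[
\hat v-\beta^*=h_{S\cup S^*}+(f+\tilde w)_S-p_{S^*\setminus S}.
\]
The first two terms have norms at most $\|h\|_2$ and $\sqrt s\,a$. The third vanishes if $s=d$. Otherwise $S$ contains at least $\kappa^2s^*$ indices outside $S^*$. On these indices $p=h$, so one of them, say $i$, has $|p_i|\le\|h\|_2/(\kappa\sqrt{s^*})$. Every $j\notin S$ lost to $i$ in the round that selected $i$. Hence $|v_j|\le|v_i|+2W$, and so $|p_j|\le|p_i|+2a$. It follows that $\|p_{S^*\setminus S}\|_2\le\|h\|_2/\kappa+2\sqrt{s^*}\,a$. Add the three bounds.
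\qed
\end{proof}

The second lemma concerns the gradient at one fixed point.

\begin{lemma}\label{lem:grad}
There is a constant $M$ with the following property. Fix $\beta$ with $\|\beta\|_2\le L$, and let $g=\frac1m\sum_{i=1}^m\psi(y_i-x_i^\top\beta)\,x_i$. Then
\begin{equation}\label{eq:bias}
\|\E g+\Sigma(\beta-\beta^*)\|_2\le M\tau^{-\zeta},
\end{equation}
and for every $u>0$, with probability at least $1-2de^{-u}$,
\begin{equation}\label{eq:dev}
\|g-\E g\|_\infty\le2\sqrt{M\tau^{1-\zeta}u/m}+\tau u/m.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=\beta-\beta^*$ and $r=y-x^\top\beta=\xi-x^\top\Delta$. Then $\|\Delta\|_2\le2L$ and $\E[|r|^{1+\zeta}\mid x]\le2v_\zeta+2|x^\top\Delta|^{1+\zeta}$. Since $x$ is sub-Gaussian, Cauchy--Schwarz gives a constant $M$ such that
\[
\E\bigl[e^{|\theta^\top x|}\,|r|^{1+\zeta}\bigr]\le M\qquad\text{for all unit vectors }\theta.
\]
We have $\E[rx]=-\Sigma\Delta$, so
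\begin{equation}\label{eq:id}
\E g+\Sigma\Delta=\E[(\psi(r)-r)\,x].
\end{equation}
As $|\psi(r)-r|\le\tau^{-\zeta}|r|^{1+\zeta}$, the inner product of~\eqref{eq:id} with any unit vector is at most $M\tau^{-\zeta}$. This proves~\eqref{eq:bias}.

For an integer $q\ge2$ and a unit vector $\theta$, we have $|\psi(r)|^q\le\tau^{q-1-\zeta}|r|^{1+\zeta}$ and $|\theta^\top x|^q\le q!\,e^{|\theta^\top x|}$. Thus $\E|\psi(r)\,\theta^\top x|^q\le q!\,M\tau^{q-1-\zeta}$. Applying~\eqref{eq:bern} with $V=2M\tau^{1-\zeta}$ and $c=\tau$ to each of the $d$ coordinates gives~\eqref{eq:dev}.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

\begin{proof}[of Theorem~\ref{thm:main}]
Run the algorithm on the same data and the same Laplace variables, but without clipping. The two runs agree unless some $|x_{ij}|$ exceeds $K$, which has probability at most $2nd\,e^{-K^2/(2\sigma^2)}=1/d$. It suffices to analyze the unclipped run and add $1/d$ to its failure probability.

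Fix an iteration $t$ and condition on the earlier ones. Then $\beta^t$ is a fixed vector of norm at most $L$, and the batch $D_t$ is fresh. Let $g$ be the average in Lemma~\ref{lem:grad} for this vector and batch, and put $\Delta_t=\beta^t-\beta^*$. Then $\beta^{t+0.5}=\beta^*+h+f$, where
\[
h=(I-\eta\Sigma)\Delta_t+\eta(\E g+\Sigma\Delta_t),\qquad f=\eta(g-\E g).
\]
The eigenvalues of $I-\eta\Sigma$ lie in $[0,1-2/\kappa]$, so~\eqref{eq:bias} gives
\begin{equation}\label{eq:h}
\|h\|_2\le(1-1/\kappa)\|\Delta_t\|_2+\eta M\tau^{-\zeta}.
\end{equation}

Let $k=T-t$ and $u=3\log(dk)$. Except with probability $(s+3)de^{-u}\le4/(dk^3)$, inequality~\eqref{eq:dev} holds and all $(s+1)d$ Laplace variables of this iteration have absolute value at most
\[
W=b_tu\le10\eta\tau\sqrt s\,\Lambda\,u/m_t .
\]
These failure probabilities sum over $t$ to less than $5/d$. Assume that no failure occurs.

Since $m_t\ge N/k^2$ and $dk\le d^k$, we have $u/m_t\le3k^3\log d/N$. The projection $\Pi_L$ does not increase the distance to $\beta^*$. Lemma~\ref{lem:peel} therefore gives
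\[
\|\Delta_{t+1}\|_2\le(1-\kappa^{-2})\|\Delta_t\|_2+Ck^3\Bigl(\tau^{-\zeta}+\sqrt{\frac{\tau^{1-\zeta}s^*\log d}{N}}+\tau A\Bigr).
\]
The sum $\sum_{k\ge1}k^3(1-\kappa^{-2})^{k-1}$ is a constant, so unrolling yields
\begin{equation}\label{eq:master}
\|\Delta_T\|_2\le Le^{-T/\kappa^2}+C\Bigl(\tau^{-\zeta}+\sqrt{\frac{\tau^{1-\zeta}s^*\log d}{N}}+\tau A\Bigr).
\end{equation}
So far $\tau$ and $T$ have been arbitrary. For $\tau=A^{-1/(1+\zeta)}$, each term in parentheses is at most $A^\alpha$, because $s^*\log d/N\le A$. For $T=\lceil\kappa^2\log n\rceil$, the first term is at most $L/n\lesssim A^\alpha$.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
Here $K\lesssim\sqrt{\log d}$ and $\log(1/\delta)\gtrsim1$. Using $K/\sqrt\varepsilon\le1+K^2/\varepsilon$, we get
\begin{equation}\label{eq:Lambda}
\Lambda\lesssim1+\log d\,\log(1/\delta)/\varepsilon .
\end{equation}
With $N=n/4$ this proves~(b). With $N=n/(2T)$ it proves the last assertion, since $T^\alpha\lesssim\sqrt{\log n}$. In case~(a), both $\varepsilon\Lambda$ and $T$ are $O(\sqrt{\log d\,\log(1/\delta)})$, so $A\lesssim s^*\log^2d\,\log(1/\delta)/(n\varepsilon)$. Finally, \eqref{eq:ours} implies~\eqref{eq:target} because $(s^*)^\alpha\le\sqrt{s^*}$.
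\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:ind} and Corollary~\ref{cor:ind}}

\begin{proof}[of Theorem~\ref{thm:ind}]
Only the bias estimate~\eqref{eq:bias} changes. The function $\phi(z)=\psi(z)-z$ is $1$-Lipschitz and vanishes on $[-\tau,\tau]$. So, in the notation of Lemma~\ref{lem:grad},
\[
|\phi(r)-\phi(\xi)|\le|x^\top\Delta|\,\mathbf 1\bigl\{|\xi|+|x^\top\Delta|>\tau\bigr\}\le|x^\top\Delta|\,\bigl(|\xi|+|x^\top\Delta|\bigr)/\tau .
\]
Independence and $\E x=0$ give $\E[\phi(\xi)x]=0$. Subtract this from~\eqref{eq:id}. Sub-Gaussian moment bounds and $\|\Delta\|_2\le2L$ then give a constant $M'$ such that
\[
\|\E g+\Sigma\Delta\|_2\le\frac1\tau\sup_{\|\theta\|_2=1}\E\bigl[|\theta^\top x|\,|x^\top\Delta|\,(|\xi|+|x^\top\Delta|)\bigr]\le\frac{M'\|\Delta\|_2}{\tau}.
\]
Take a constant $\tau\ge\kappa\eta M'$. Since $I-\eta\Sigma$ has norm at most $1-2/\kappa$, inequality~\eqref{eq:h} holds without its last term. Hence~\eqref{eq:master} holds without the term $\tau^{-\zeta}$, as claimed.
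\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:ind}]
Put $B=s^*\log^2d\,\log(1/\delta)/(n\varepsilon)$, so that $B\gtrsim1/n$. If $B\ge1$, the trivial bound $2L$ suffices. Otherwise take $T=\lceil\kappa^2\log(e/B)\rceil$, which is $O(\log n)$ and hence $O(\log d)$. Then $e^{-T/\kappa^2}\le B$ and $s^*\log d/N\lesssim B$. By~\eqref{eq:Lambda}, also $A\lesssim TB\lesssim\sqrt B$. Theorem~\ref{thm:ind} bounds the error by $C\sqrt B\le CB^\alpha$.
\qed
\end{proof}

\end{document}
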